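# Fairness Constraints Turn Overfitting into Decision Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair learning procedure is *slack-consistent* if each individual's prediction moves in one direction as the permitted bias grows. Standard procedures are known to violate this property, but the extent of the violation has been unknown. We prove an identity that determines it. For any model class and any bias measure that does not use the labels, the expected number of positive decisions revoked along the fairness–accuracy frontier equals the integrated overfitting of the learner, divided by the noise variance. This holds exactly for Gaussian outcomes, and in a leave-one-out form for binary labels. It follows that more data makes the problem worse. With binary labels and a Bayes-optimal score, threshold post-processing on $n$ individuals changes the average individual's decision $\Theta(n^{1/3})$ times. A simple deterministic variant has no reversals and the same order of excess error.

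## 1 INTRODUCTION

Group fairness is commonly imposed by minimizing training error subject to a bound on bias, either over a model class [1] or over group-specific thresholds of a fixed score [7]. The bound, called the *slack*, is a policy choice, and individuals have an interest in how their decisions depend on it. Nachum and Jiang [11] proposed that this dependence should be monotone. They gave counterexamples and experiments in which it is not. They also proved monotonicity for randomized thresholds on a score equal to the empirical label frequency.

This leaves open how often decisions reverse on a noisy sample, and why. For two groups under demographic parity, the population optimum has thresholds that move monotonically [11, 14]. One might therefore expect reversals to die out once the score is accurate and the sample is large. Work on predictive multiplicity [9] and leave-one-out unfairness [4] documents related instabilities, but does not count reversals along the frontier.

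We show that the number of reversals is a measure of overfitting. Our main result is an exact finite-sample identity between the rate at which decisions are revoked and the *optimism* [5] of the learner. It places no condition on the model class and allows any number of overlapping groups. From it we derive a sharp rate of $n^{1/3}$ reversals per individual in smooth parametric models. With a further combinatorial argument, we obtain the same rate for the post-processing algorithm of [11] on binary labels. The hard constraint is essential to this rate, since a penalty gives only $O(n^{1/4})$.

The closest earlier argument comes from smoothed analysis. Beier, Röglin and Vöcking [3] bound the expected number of Pareto optima of a bicriteria binary problem by $O(n^2)$ at constant noise level. We borrow their step of fixing all coefficients but one. Where they bound a density by its maximum, we integrate against the zero-bias density [6] and obtain an equality. This gives lower bounds, and it improves $n^2$ to $n^{3/2}$ for classes of bounded VC dimension. A different identity between degrees of freedom and jumps along a solution path is known for least squares after lasso selection [10].

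## 2 BACKGROUND

We observe $n$ individuals with features and groups $(x_i,a_i)$, which we call the *design*. Accepting individual $i$ yields a gain $u_i$. Given the design, the gains are independent, with means $\mu_i$ and variances $\sigma_i^2\in(0,\infty)$. Two cases are of particular interest.

- **Binary labels.** Here $u_i=2y_i-1$ and $P(y_i=1)=\eta_i\in[\gamma,1-\gamma]$ for a fixed $\gamma>0$.
- **Gaussian gains.** Here $u_i\sim N(\mu_i,\sigma^2)$, with $\sigma$ fixed and the means bounded.

On the design, a model class is a finite set $\mathcal F\subseteq\{0,1\}^n$. The training gain of a classifier and its noise component are
$$G(f)=\sum_i u_if_i,\qquad W(f)=\sum_i(u_i-\mu_i)f_i .$$
With binary labels, $f$ makes $\sum_i y_i-G(f)$ errors, so maximizing $G$ minimizes mis-classification.

The bias $B(f)$ is any real function of $f$ and the design. Examples include gaps or ratios of acceptance rates over any collection of groups. We order $\mathcal F$ by increasing bias and break ties by any rule that ignores the gains. At slack $\beta$, the learner returns the first maximizer $f_\beta$ of $G$ subject to $B\le\beta$. We call $(f_\beta)$ the *slack path*.

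It is convenient to index the frontier by gain. Let $h_t$ be the first classifier with $G\ge t$, and let $h_t=0$ if there is none. We call $(h_t)$ the *target path*. Since $f_\beta=h_{G(f_\beta)}$, the slack path is a subsequence of the target path. If distinct classifiers have distinct biases, the two paths visit the same classifiers, apart from the final zero.

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Asymptotic estimates are for sufficiently large $n$.

## 3 REVERSALS AND OPTIMISM

In this section the design is fixed.

**Definition 1 (Revocation).** Individual $i$ suffers a *revocation* at $t$ if $h_t(i)=1$ and $h_{t'}(i)=0$ for all $t'$ slightly larger than $t$. We write $N_i(I)$ for the number of revocations in an interval $I$.

Thus $N_i(\mathbb R)$ counts the separate spells during which $i$ is accepted. A monotone sequence of decisions has at most one such spell.

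**Definition 2 (Optimism).** The *optimism* at target $t$ is
$$\Omega(t)=\mathbb E\,W(h_t)=\sum_i\operatorname{Cov}(u_i,h_t(i)).$$

For binary labels, this is the expected amount by which the training gain overstates the gain on fresh labels.

Let $\kappa_i(z)=\mathbb E[(u_i-\mu_i)\mathbf 1\{u_i\ge z\}]$. This function is nonnegative and integrates to $\sigma_i^2$, and $\kappa_i/\sigma_i^2$ is the zero-bias density of $u_i$ [6]. Let $N_i^*$ be the value of $N_i$ when $u_i$ alone is replaced by an independent draw from this density.

For Gaussian gains, the zero-bias density is the original density, so $N_i^*$ has the same law as $N_i$. For binary labels, it is uniform on $[-1,1]$. All other gains are then integers, so the new value only breaks ties between maximizers. In effect, the label of $i$ is withheld, and one fair coin decides whether ties go for or against $i$.

**Theorem 1 (Revocations equal optimism).** *For every class $\mathcal F$, bias $B$, individual $i$ and interval $I$,*
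$$\sigma_i^2\,\mathbb E N_i^*(I)=\int_I\operatorname{Cov}(u_i,h_t(i))\,dt .$$
*In particular, for Gaussian gains,*
$$\mathbb E\sum_iN_i(I)=\frac1{\sigma^2}\int_I\Omega(t)\,dt .$$

*Proof.* Fix all gains except $u_i$, and put $V(f)=\sum_{j\ne i}u_jf_j$. Consider the first classifier that rejects $i$ and has $V\ge t$. Let $s(t)$ be the largest value of $V$ among the classifiers that precede it and accept $i$. If there is no such rejecting classifier, take the maximum over all classifiers that accept $i$. An empty maximum is $-\infty$. Then
$$h_t(i)=1\iff u_i\ge\zeta(t),\qquad\text{where }\zeta(t)=t-s(t).\tag{1}$$

The function $s$ does not depend on $u_i$. It is nondecreasing and left-continuous, with finitely many steps. So wherever $\zeta$ is finite, it rises with slope one between finitely many downward jumps.

Suppose $u_i=z$. A revocation at $t$ means that $\zeta(t)\le z<\zeta(t')$ for $t'$ slightly larger than $t$. This happens exactly when $\zeta(t)=z$ and $t$ is not a jump point. Hence, for all but finitely many $z$, the number of revocations in $I$ is $\#\{t\in I:\zeta(t)=z\}$. Changing variables on each piece of $\zeta$ gives
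$$\int\kappa_i(z)\,\#\{t\in I:\zeta(t)=z\}\,dz=\int_I\kappa_i(\zeta(t))\,dt,$$
where $\kappa_i(+\infty)=0$. The left side is $\sigma_i^2$ times the conditional mean of $N_i^*(I)$. By (1), the integrand on the right is the conditional mean of $(u_i-\mu_i)h_t(i)$. Averaging over the other gains proves the identity. ∎

The same argument controls the path computed from the actual binary labels.

**Corollary 1 (Generalization limits reversals).** *For binary labels and integers $t_1\le t_2$,*
$$\mathbb E\sum_iN_i([t_1,t_2])\le\frac1\gamma\sum_{t=t_1}^{t_2+1}\Omega(t).$$
*If $\mathcal F$ has VC dimension $v\ge1$, then $\mathbb E\sum_iN_i(\mathbb R)\le Cn\sqrt{vn}$, both for binary labels and for Gaussian gains.*

*Proof.* For binary labels and an integer $t$, call $i$ *pivotal at $t$* if $\zeta(t)\in\{0,1\}$. By (1), this says that $h_t$ accepts $i$ when $u_i=1$ and rejects $i$ when $u_i=-1$. The event is independent of $u_i$, and
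$$\operatorname{Cov}(u_i,h_t(i))=2\eta_i(1-\eta_i)\,P(i\text{ pivotal at }t).\tag{2}$$

Revocations and jumps of $s$ occur only at integers. A revocation at $t$ with $u_i=1$ forces $\zeta(t)=1$. One with $u_i=-1$ forces $\zeta(t)=-1$ with no jump at $t$, and hence $\zeta(t+1)=0$. So a revocation at $t$ has probability at most
$$\eta_iP(i\text{ pivotal at }t)+(1-\eta_i)P(i\text{ pivotal at }t+1).$$
Summing and using (2) gives the first claim.

For the second claim, the standard VC bound gives $\Omega(t)\le\|\max_f|W(f)|\|_2\le C\sqrt{vn}$. When $|t|>\sum_i|u_i|$, the classifier $h_t$ is a fixed vector determined by the sign of $t$. By Cauchy–Schwarz and the tail bound for $\sum_i|u_i|$, targets with $|t|>Cn$ therefore contribute $O(1)$ in total. Now apply the first claim or Theorem 1. ∎

Section 4 computes the optimism in smooth models and deduces matching bounds on the number of reversals. Section 5 shows how post-processing can avoid them.

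## 4 MORE DATA LEADS TO MORE REVERSALS

### 4.1 Constrained Optimization

We now take the records $(x_i,a_i,u_i)$ to be independent, with binary labels or Gaussian gains. The design may be fixed or random, and $\Omega$ is averaged over it. Let $\{f_\theta\}$ be a suitably measurable VC class indexed by a compact convex set $\Theta\subset\mathbb R^d$, where $d\ge2$. Let
$$B(\theta)=\sum_iw_if_\theta(x_i,a_i),$$
where $w_i$ is a bounded function of $(x_i,a_i)$. The signed demographic parity gap, scaled by $n$, has this form when group proportions are fixed. Our conditions are of the kind used for cube-root asymptotics by Kim and Pollard [8].

**Definition 3 (Regular model).** The model is *regular* on $[\tau_1,\tau_2]$, where $\tau_1<\tau_2$, if the following hold.

1. Uniformly in $\theta$, $\mathbb EG(\theta)=ng(\theta)+O(1)$ and $\mathbb EB(\theta)=nb(\theta)+O(1)$, for fixed $C^2$ functions $g$ and $b$.
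2. The classifiers in any ball of radius $r$ fail to be unanimous on at most $C(nr+1)$ individuals in expectation. Also, $f_\theta$ and $f_{\theta'}$ differ on at least $cn|\theta-\theta'|-C$ individuals in expectation.
3. For each $\tau\in[\tau_1,\tau_2]$ there are a multiplier $\lambda\in[c,C]$ and a point $\theta^*$ at distance at least $c$ from the boundary, such that $g(\theta^*)=\tau$, $|\nabla g(\theta^*)|\ge c$, and
$$(g-\lambda b)(\theta)\le(g-\lambda b)(\theta^*)-c|\theta-\theta^*|^2\quad\text{for all }\theta\in\Theta.$$

Group-blind linear classifiers give an example. Let $x$ be uniform on $[-1,1]^d$, and let $f_\theta=\mathbf 1\{x_1\ge\theta_1+\sum_{l\ge2}\theta_lx_l\}$ with $\|\theta\|_1\le1$. Suppose the mean gain is $x_1/2$ and the group sign $w=\pm1$ has conditional mean $(x_1+x_2)/2$. For $0<\lambda<1/2$, the function $g-\lambda b$ is a strictly concave quadratic, maximized at $\theta_2=\lambda/(1-\lambda)$ with all other coordinates zero. The conditions hold on any compact range of such $\lambda$.

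The following localization lemma is proved in the appendix. In it, $Z$ ranges over the three processes $W$, $G-ng$ and $B-nb$.

**Lemma 1 (Localization).** *In a regular model there is an event $\mathcal E$ of probability $1-O(n^{-10})$ on which $\sup|Z|\le n^{0.51}$, with the following properties. Fix $\tau\in[\tau_1,\tau_2]$, and put $t=n\tau$, $L=G-\lambda B$ and*
$$\Lambda=\max_Z\sup_\theta\frac{|Z(\theta)-Z(\theta^*)|}{n^{1/3}(1+n^{1/3}|\theta-\theta^*|)} .$$
*Then $\mathbb E\Lambda^2\le C$. On $\mathcal E$, the target $t$ is attainable, and any parameter $\hat\theta$ of $h_t$ satisfies:*

*(a) every $\theta$ with $B(\theta)\le B(\hat\theta)$ and $G(\theta)\ge t-2$ has $|b(\theta)-b(\theta^*)|\le Cn^{-0.49}$ and $|\theta-\theta^*|\le Cn^{-0.245}$;*

*(b) $W(\hat\theta)\ge\max_DL-\max_D(L-W)-3n^{0.28}$, where $D$ is a nonrandom $(d-1)$-dimensional disc with center $\theta^*$ and radius $Cn^{-0.245}$;*

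*(c) $n^{1/3}|\hat\theta-\theta^*|\le C(1+\Lambda)$.*

The gains and counts that we integrate below have $L^2$ norm $O(n^2)$. The complement of $\mathcal E$ thus contributes $o(1)$, and we omit this term.

**Theorem 2 (Cube-root law).** *In a regular model, $cn^{1/3}\le\Omega(n\tau)\le Cn^{1/3}$ uniformly for $\tau\in[\tau_1,\tau_2]$. Consequently,*
$$\frac1n\,\mathbb E\sum_iN_i^*([n\tau_1,n\tau_2])=\Theta(n^{1/3}).$$

*Proof.* By Lemma 1(c), $|W(\hat\theta)-W(\theta^*)|\le C\Lambda(1+\Lambda)n^{1/3}$ on $\mathcal E$. Since $\mathbb EW(\theta^*)=0$, the upper bound follows.

For the lower bound, note that $L^\circ=L-W$ depends only on the design. Let $\theta^\circ$ maximize $L^\circ$ on $D$, and fix $\theta^+\in D$ at distance $n^{-1/3}$ from $\theta^*$. By conditions 1 and 3 and the definition of $\Lambda$, both $L^\circ(\theta^*)$ and $L^\circ(\theta^+)$ are at least $L^\circ(\theta^\circ)-C(1+\Lambda^2)n^{1/3}$. By Markov's inequality, condition 2 and Chebyshev's inequality, the design therefore has the following properties with probability at least $1/2$:

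- Both values are at least $L^\circ(\theta^\circ)-C_1n^{1/3}$, for a constant $C_1$.
- The classifiers $f_{\theta^*}$ and $f_{\theta^+}$ differ on at least $cn^{2/3}$ individuals.

Condition on such a design. One of the two points, say $\theta'$, gives a classifier that differs from $f_{\theta^\circ}$ on at least $cn^{2/3}/2$ individuals. Moreover,
$$\max_DL-L^\circ(\theta^\circ)\ge W(\theta^\circ)+\big(W(\theta')-W(\theta^\circ)-C_1n^{1/3}\big)_+ .$$
The first term on the right has conditional mean zero. The difference $W(\theta')-W(\theta^\circ)$ is a sum of independent centered terms with total variance at least $cn^{2/3}$. By Berry–Esseen, the second term has conditional mean at least $cn^{1/3}$.

On every other design, the left side is still at least $W(\theta^\circ)$, which has conditional mean zero. Lemma 1(b) now gives $\Omega(n\tau)\ge cn^{1/3}$. The last statement follows from Theorem 1, because the variances are bounded above and below. ∎

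A penalty behaves differently, even over the same class.

**Theorem 3 (Penalties cause fewer reversals).** *Fix the design. Let $f^\lambda$ be the first maximizer of $G-\lambda B$. Let $M_i^*$ count the changes of $f^\lambda_i$ over $\lambda\in[0,\lambda_{\max}]$ when $u_i$ is drawn from its zero-bias density. Then*
$$\sigma_i^2(\mathbb EM_i^*)^2\le(\max B-\min B)\int_0^{\lambda_{\max}}\operatorname{Cov}(u_i,f^\lambda_i)\,d\lambda .$$
*In a regular model with $\lambda_{\max}$ fixed, $\frac1n\mathbb E\sum_iM_i^*=O(n^{1/4})$.*

*Proof.* We may assume that $\mathcal F$ allows both decisions for $i$. Fix the other gains and put
$$\zeta(\lambda)=\max_{f_i=0}(V-\lambda B)-\max_{f_i=1}(V-\lambda B).$$
This function is continuous and piecewise linear. Individual $i$ is accepted if $u_i>\zeta(\lambda)$ and rejected if $u_i<\zeta(\lambda)$.

For all but finitely many values $z$ of $u_i$, the changes occur at the solutions of $\zeta(\lambda)=z$. At each one, the bias of the maximizer drops by $|\zeta'(\lambda)|$. That bias is nonincreasing in $\lambda$, so the drops sum to at most $\max B-\min B$. Changing variables gives
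$$\sigma_i^2\,\mathbb EM_i^*=\mathbb E\int\kappa_i(\zeta)|\zeta'|\,d\lambda,\qquad \int\kappa_i(\zeta)|\zeta'|^2d\lambda\le\sigma_i^2(\max B-\min B).$$
The conditional covariance of $u_i$ and $f_i^\lambda$ is nonnegative, and it equals $\kappa_i(\zeta)$ for almost every $\lambda$ with $\zeta'\ne0$. Cauchy–Schwarz proves the inequality.

In a regular model, the range of $B$ is $O(n)$ and the covariances sum over $i$ to $O(\sqrt n)$. A second application of Cauchy–Schwarz gives the rate. ∎

### 4.2 Post-Processing

For binary labels, Theorem 2 does not by itself bound the actual path from below, because every reversal it counts might be a tie. We now close this gap for post-processing, in a setting that favors the method.

There are two groups of size $m$, so $n=2m$. Labels are independent, and the individual of rank $r$ in group $a$ is positive with probability $\eta_a(r/m)$. Each $\eta_a:[0,1]\to(0,1)$ is $C^1$ with $\eta_a'<0$. The score is this true probability. (The consistency theorem of [11] instead assumes the empirical label frequency.) We suppose that $\eta_a(\pi_a)=1/2$ with $0<\pi_2<\pi_1<1$, and we fix $0<\beta_1<\beta_2<\pi_1-\pi_2$.

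A pair $(i,j)$ accepts the top $i$ members of group 1 and the top $j$ members of group 2. Its gain is $S_1(i)+S_2(j)$, where $S_a$ denotes the partial sums of gains in group $a$. At slack $k/m$, Algorithm 1 of [11] maximizes this gain subject to $|i-j|\le k$. It breaks ties by smallest $|i-j|$ and then by lowest thresholds.

That algorithm may randomize between adjacent thresholds, but for integer $k\ge1$ it returns an integer pair. Indeed, the feasible region is a union of lattice triangles, on each of which the objective and the tie-breaking criteria are affine.

**Theorem 4 (Reversals of post-processing on a Bayes-optimal score).** *Let $k$ run through the integers in $[\beta_1m,\beta_2m]$.*

*(a) The expected total number of decision changes is $\Theta(n^{4/3})$. The lower bound holds for every tie-breaking rule.*

*(b) For each fixed $R$, the expected fraction of individuals whose decision changes at least $R$ times stays bounded away from zero as $n\to\infty$.*

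*Proof.* Let $\theta\in[0,1]^2$ represent the pair $(\lfloor m\theta_1\rfloor,\lfloor m\theta_2\rfloor)$, and let $B=i-j$. With $\mu_a=2\eta_a-1$,
$$g(\theta)=\tfrac12\int_0^{\theta_1}\mu_1+\tfrac12\int_0^{\theta_2}\mu_2,\qquad b(\theta)=\tfrac12(\theta_1-\theta_2).$$
For $0<\beta<\pi_1-\pi_2$, define $\theta^*(\beta)$ and $\lambda>0$ by
$$\theta_1^*-\theta_2^*=\beta,\qquad \mu_1(\theta_1^*)=-\mu_2(\theta_2^*)=\lambda .$$
Both $\theta_1^*(\beta)$ and $\tau(\beta)=g(\theta^*(\beta))$ are continuous and strictly increasing. Since $g$ is strongly concave, the model is regular on every compact range of these targets.

On $\mathcal E$, the optimum subject to $i-j\le k$ is $n\tau(k/m)+O(n^{0.51})$. Pairs with $i\le j$ gain at most $n\tau(\beta_1/2)+O(n^{0.51})$. The one-sided and two-sided problems thus have the same maximizers on $\mathcal E$, and we work with the one-sided problem.

The total number of changes is at most $n$ plus twice the number of revocations. Corollary 1 and Theorem 2, applied to a slightly enlarged range of targets, give the upper bound in (a).

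For the lower bound, let $\mathcal T$ be the set of integers $t$ with $t/n$ in a fixed closed subinterval of $(\tau(\beta_1),\tau(\beta_2))$ of positive length. Write $h_t=(p_t,p_t-K_t)$. On $\mathcal E$, Lemma 1(a) places $K_t$ and $K_t+4$ in $[\beta_1m,\beta_2m]$.

Raising $k$ by one raises the optimal gain by at most one. The optimal gain at slack $K_t$ is therefore exactly $t$, and distinct integer targets have distinct $K_t$. Let $\mathcal N_t$ be the set of pairs with bias at most $K_t$ and gain at least $t-2$. Let $q_t$ be the largest first coordinate in $\mathcal N_t$.

We use three claims. The first finds distant near-ties. The other two convert them into reversals by a local modification, in the spirit of Aizenman and Grimmett [2].

**Claim 1:** $\sum_{t\in\mathcal T}\mathbb E[q_t-p_t;\mathcal E]\ge cn^{4/3}$.

*Proof:* By (2), $\Omega(t)$ is at most twice the expected number of pivotal individuals with gain $-1$. Such an individual is rejected by $h_t$. If that gain were $+1$, an earlier classifier accepting the individual would reach the target. This earlier classifier lies in $\mathcal N_t$.

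Hence there are at most $q_t-p_t$ such individuals in group 1. Every $(i,j)\in\mathcal N_t$ has $i-j\ge K_{t-2}$, so there are at most $q_t-p_t+K_t-K_{t-2}$ in group 2. The differences $K_t-K_{t-2}$ sum to at most $2n$. Theorem 2 completes the claim.

Now fix $k$. Let $\mathcal A_k$ be the event that $\mathcal E$ holds, that $k=K_t$ for some $t\in\mathcal T$, and that $q_t>p_t$. Write $p=p_t$ and $q=q_t$. Given labels in $\mathcal A_k$, insert the following gains, with positions referring to the original ranks.

| Group | After rank | Inserted gains |
|---|---|---|
| 1 | $p$ | $+\,+\,+\,+\,+\,-$ |
| 2 | $p-k$ | $+\,-\,-\,-\,-\,-$ |
| 1 | $q$ | $+\,+\,+\,+\,+\,-\,-\,-\,-\,-$ |
| 2 | $q-k$ | $-\,-\,-\,-\,-\,+\,+\,+\,+\,+$ |

Then discard the last 16 entries of each group. By Lemma 1(a), all coordinates in $\mathcal N_t$ are below $m-16$, so the entries used below survive.

**Claim 2:** For the new labels, every optimal pair at slack $k$ has $q+7\le i\le q+15$. Every optimal pair at slack $k+4$ has $p+2\le i\le p+9$.

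*Proof:* Let $A_1(s)$ be the sum of inserted gains among the first $s$ entries of group 1. Let $A_2(s)$ be the corresponding sum among the first $s-k$ entries of group 2. In this indexing, the insertions in both groups occupy positions $p+1,\dots,p+6$ and $q+7,\dots,q+16$. Deleting them therefore takes a new pair with $i\le j+k$ to an old pair with bias at most $k$. Such a new pair has gain at most
$$t+A_1(i)+A_2(j+k).\tag{3}$$
The table gives two facts.

- For $i\le s$, we have $A_1(i)+A_2(s)\le5$. This sum is at most $2$ unless $q+7\le i\le q+15$.
- We have $A_1(s)+A_2(s)=0$ unless $p+1\le s\le p+5$.

Choose $(q,j_0)\in\mathcal N_t$. The new pair $(q+11,j_0+16)$ is feasible at slack $k$ and gains at least $(t-2)+9-4=t+3$. With (3) and the first fact, this proves the statement for slack $k$.

At slack $k+4$, the pair $(p+5,p-k+1)$ gains $t+6$. Pairs with bias at most $k$ gain at most $t+5$. So an optimal pair has $s<i\le s+4$, where $s=j+k$. Comparing it with $(s,j)$ bounds its gain by $t+A_1(s)+A_2(s)+4$. The second fact then forces $p+1\le s\le p+5$, as required.

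For arbitrary labels, let $\Delta_k$ be the smallest optimal $i$ at slack $k$ minus the largest optimal $i$ at slack $k+4$.

**Claim 3:** $\mathbb E(\Delta_k)_+\ge c\,\mathbb E[(q-p-2)_+;\mathcal A_k]$.

*Proof:* By Claim 2, the new labels have $\Delta_k\ge q-p-2$. They also determine $(p,q)$ up to $72$ possibilities, and hence the old labels up to $72\cdot2^{32}$ possibilities.

Each retained label moves by at most 16 ranks, which multiplies its probability by at least $1-C/m$. Each of the 32 inserted labels has probability at least $c$. So the new label vector is at least a constant times as likely as the old one. Summing over the old vectors proves the claim.

Claims 1 and 3 give $\sum_k\mathbb E(\Delta_k)_+\ge cn^{4/3}$. Under any tie-breaking rule, at least $(\Delta_k)_+$ members of group 1 lose their acceptance between slacks $k$ and $k+4$. Each loss is counted for at most four values of $k$. This proves (a).

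For (b), fix $\beta\in(\beta_1,\beta_2)$. Put $r=\lfloor m\theta_1^*(\beta)\rfloor$, $r'=r-\lfloor m\beta\rfloor$ and $\nu=m^{2/3}$. For $s=0,\dots,R$, let $(p^s,p^s-K^s)$ be the classifier at target $n\tau(\beta+sm^{-1/3})$. On $\mathcal E$, it is the output at slack $K^s$, and $p^s$ maximizes $S_1(i)+S_2(i-K^s)$. By Lemma 1, $(K^s-m\beta)/\nu\to s$ in probability, and $z_s=(p^s-r)/\nu$ is tight.

By the functional central limit theorem, the interpolated processes
$$\frac{S_1(r+z\nu)-S_1(r)-\lambda z\nu}{m^{1/3}},\qquad\frac{S_2(r'+z\nu)-S_2(r')+\lambda z\nu}{m^{1/3}}$$
converge on compact sets to independent processes $X_1$ and $X_2$. Each is a nondegenerate two-sided Brownian motion minus a positive multiple of $z^2$. The process $X_1(z)+X_2(z-s)$ has an almost surely unique maximizer. By the argmax theorem [8], $(z_0,\dots,z_R)$ converges jointly to these maximizers.

We show that their signs alternate with positive probability. Let $\alpha_s=(-1)^s(s+1)(R+1)$. Add tent functions of height $H$ and half-width $1/4$ to $X_1$ at each $\alpha_s$, and to $X_2$ at each $\alpha_s-s$. In $X_1(z)+X_2(z-s)$, two tents overlap only around $\alpha_s$. For large $H$, with positive probability every maximizer is therefore within $1/4$ of its $\alpha_s$. By the Cameron–Martin theorem, adding the tents gives an equivalent law, so this event has positive probability without them too.

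Individual $r$ is accepted exactly when $z_s\ge0$. The probability that this individual's decision changes at least $R$ times thus has a positive lower limit. Integrating over $\theta_1^*(\beta)$ and applying Fatou's lemma proves (b). ∎

## 5 POST-PROCESSING WITH CONCAVE MAJORANTS

The reversals in Theorem 4 come from fitting the local fluctuations of $S_1$ and $S_2$. The classical ROC convex hull [13], also used in [7], removes these fluctuations. We use the hull only to choose how many people to accept, and then accept in score order, so no randomization is needed.

**Algorithm 1 (Post-processing with concave majorants).** *Inputs:* two ranked groups of size $m$, their labels, and an integer slack $k\ge0$.

- Compute the least concave majorants $\bar S_1$ and $\bar S_2$ of $S_1$ and $S_2$.
- Start from a pair $(i,j)$ that maximizes $S_1(i)+S_2(j)$.
- While $i-j>k$, lower $i$ by one or raise $j$ by one, whichever costs less in $\bar S_1+\bar S_2$. If $j-i>k$, act symmetrically. Break all ties by a fixed rule.
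- Return $(i,j)$.

**Theorem 5 (Consistency and accuracy of Algorithm 1).** *On every dataset, Algorithm 1 is deterministic, feasible and slack-consistent. In the model of Section 4.2, for $k/m\in[\beta_1,\beta_2]$, its expected number of errors on fresh labels exceeds that of the best feasible pair by $O(n^{1/3})$.*

*Proof.* The sequence of moves does not depend on $k$, which only determines when to stop. Each coordinate moves in one direction. This proves the first statement.

Let $(i^*,j^*)$ be the pair represented by $\theta^*(k/m)$. On $\mathcal E$, the starting pair is $(m\pi_1,m\pi_2)+o(m)$, so the output has the form $(i^*+\delta,j^*+\delta)$.

Suppose $\delta>0$. At some step, the algorithm raised $j$ to $j^*+\delta$ instead of lowering $i$ from a value at least $i^*+\delta$. By concavity, the left slopes of $\bar S_1$ at $i^*+\delta$ and of $\bar S_2$ at $j^*+\delta$ have a nonnegative sum.

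Let $i'\ge i^*+\delta$ be the right end of the linear piece of $\bar S_1$ that carries the first slope. Since $\bar S_1(i')=S_1(i')$, that slope is at most
$$\frac{S_1(i')-S_1(i^*)}{i'-i^*}\le\lambda-\frac{c(\delta-1)}n+C\Lambda\Big(\frac{n^{1/3}}\delta+n^{-1/3}\Big).$$
The second slope obeys the same bound with $-\lambda$ in place of $\lambda$. Adding the two bounds gives $\delta\le C(1+\Lambda)n^{2/3}$. The case $\delta<0$ is symmetric.

The derivative of $g$ at $\theta^*$ vanishes in the direction $(1,1)$. The excess error is therefore at most $C(1+\delta^2/n)$, which has mean $O(n^{1/3})$. ∎

The proof of Theorem 4(b) shows that exhaustive search also misses the optimal thresholds by order $n^{2/3}$ ranks with constant probability. Its reversals thus bring no improvement in the order of the error.

## 6 DISCUSSION

Nachum and Jiang [11] suggested that adding a constraint can by itself make a simple model behave unexpectedly. Our results identify a mechanism. A learner that fits noise has many distant competitors of nearly equal training accuracy, and a small change in a hard constraint is enough to select a different one. Theorem 1 states the exact rate at which this happens.

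The same mechanism makes decisions sensitive to single records. In Section 4.2, moving the top-ranked member of group 1 to the bottom has, with high probability, the same effect on everyone else as raising $k$ by one. Averaged over slacks, this one edit changes $\Theta(n^{1/3})$ other decisions. Without the constraint, with high probability it changes none.

Our results have several limits. The thresholds still converge, so each individual's reversals concentrate in a shrinking range of slacks. The identity requires a bias that does not depend on the gains, which excludes equal opportunity under plain mis-classification error. For general classes, the lower bound concerns the target path and, with binary labels, the leave-one-out count. We prove it for the actual binary slack path only for post-processing with equal group sizes. Finally, we study exact optimization of the gain, and smooth surrogate objectives may behave differently.

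## A Supporting Theoretical Results

*Proof of Lemma 1.* We use the following maximal inequality [12, Section 7]. Let $Y_i(\theta)$ be independent processes, each a random multiple of $f_\theta(x_i,a_i)$ or of $(f_\theta-f_{\theta'})(x_i,a_i)$ for a fixed $\theta'$, where $f_\theta$ ranges over a VC class. If $|Y_i|\le F_i$, then for every $p\ge2$,
$$\Big\|\sup_\theta\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\Big\|_p\le C_p\Big\|\Big(\sum_iF_i^2\Big)^{1/2}\Big\|_p .$$
With conditions 1 and 2 and Rosenthal's inequality, this gives, for $r\ge1/n$,
$$\big\|\sup|Z|\big\|_p\le C_p\sqrt n,\qquad\Big\|\sup_{|\theta-\theta'|\le r}|Z(\theta)-Z(\theta')|\Big\|_p\le C_p\sqrt{nr}.\tag{4}$$
Summing (4) over shells of radius $2^sn^{-1/3}$ around $\theta^*$ gives $\|\Lambda\|_2\le C\sum_{s\ge0}2^{-s/2}\le C$.

Let $\mathcal E$ be the event that, for all three processes, $\sup|Z|\le n^{0.51}$ and
$$|Z(\theta)-Z(\theta')|\le n^{0.27}\quad\text{whenever }|\theta-\theta'|\le n^{-0.48}.\tag{5}$$
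Cover $\Theta$ by polynomially many balls of radius $n^{-0.48}$, and apply (4) with large $p$ to the balls of twice that radius. A union bound gives $P(\mathcal E)=1-O(n^{-10})$.

We now work on $\mathcal E$. By condition 3, $\nabla g(\theta^*)=\lambda\nabla b(\theta^*)$. Let $e$ be the unit vector in this direction.

**Part (a).** For large $C$, the point $\theta^*+Cn^{-0.49}e$ has $G\ge t$. So the target is attainable, and $B(\hat\theta)\le nb(\theta^*)+Cn^{0.51}$. Any $\theta$ as in (a) therefore satisfies
$$\tau-g(\theta)\le Cn^{-0.49},\qquad b(\theta)-b(\theta^*)\le Cn^{-0.49}.$$
Condition 3 states that
$$0\le c|\theta-\theta^*|^2\le(\tau-g(\theta))+\lambda\,(b(\theta)-b(\theta^*)).$$
Both conclusions follow.

**Part (b).** Let $D$ be the disc orthogonal to $e$, with center $\theta^*$ and the radius from (a). On $D$, we have $b=b(\theta^*)+O(n^{-0.49})$. Within distance $O(n^{-0.245})$ of $\theta^*$, the gradient of $g-\lambda b$ is $O(n^{-0.245})$. By (5), a move of length at most $n^{-0.48}$ in this region changes $L$ by $O(n^{0.275})$.

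Take $\theta\in D$ and consider the segment $\theta+se$ with $|s|\le n^{-0.48}$. At its two ends, $B$ lies below and above $B(\hat\theta)$ by at least $cn^{0.52}$. Along it, $B$ is within $n^{0.27}$ of a continuous function of $s$. Hence some $\theta'$ on the segment satisfies
$$B(\hat\theta)-3n^{0.27}\le B(\theta')<B(\hat\theta).$$
This classifier precedes $h_t$, so $G(\theta')<t\le G(\hat\theta)$. Thus $L(\hat\theta)\ge L(\theta')-3\lambda n^{0.27}$, and we conclude that
$$L(\hat\theta)\ge\max_DL-n^{0.28}.\tag{6}$$

By (a) and a Taylor expansion of $b$, the point $\hat\theta$ is within $Cn^{-0.49}$ of its projection $\tilde\theta\in D$. The values of $L$ at these two points differ by at most $n^{0.28}$, and so do the values of $W$. Finally,
$$W(\tilde\theta)\ge L(\tilde\theta)-\max_D(L-W).$$
Together with (6), this proves (b).

**Part (c).** Put $\rho=n^{1/3}|\hat\theta-\theta^*|$. By (6), $L(\hat\theta)\ge L(\theta^*)-n^{0.28}$. Condition 3 and the definition of $\Lambda$ then give $c\rho^2\le1+C\Lambda(1+\rho)$. Hence $\rho\le C(1+\Lambda)$. ∎
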